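\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\SMR}{\mathrm{SMR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\title{\bf Nearly Optimal Adaptive Signal Inclusion\\ With an Arbitrary Design Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how short a list of variables can be if it must include most of the signals, and whether such a list can be found without knowing their number or strength. We consider the Gaussian linear model with $m$ variables and at most $m$ observations. The effects are independent and identically distributed, at most logarithmic on the $z$-score scale, and small on average. The expected number of signals grows faster than $\log^6m$. For every design matrix, a single ranking retains almost all the signals found by any competing rule, even one that knows the effect distribution, in a list that is longer by any factor growing faster than $\log m$. Given a set that contains the distribution of signal effects, the same statistics control the signal missing rate without estimating the number of signals. If that set shrinks to a point, the resulting list is asymptotically the shortest possible. For Gaussian designs with arbitrary correlation inside blocks that are polynomially smaller than the inverse signal proportion, we find the exponent of the shortest list, away from phase transitions. It can be polynomially shorter than every adequate list of top $p$-values. No polynomial-time implementation is claimed.
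\end{abstract}

\section{Introduction}

Genome-wide studies measure far more variables than subjects, so joint analyses are usually run on a pre-screened list. The list should be short and should still contain most of the variables that matter. Jeng, Zhang and Tzeng (2019) formalized the second requirement by the signal missing rate (SMR), the probability of losing more than a given fraction of the signals. They proposed data-driven cut-offs on the ranked $p$-values, analyzed them under block dependence, and left specific data generating models for future work.

One obstacle to an optimal method is dependence. Linkage disequilibrium creates many pseudo signals, so the ranking by $p$-values need not be the right one. Cai and Sun (2017) treat independent statistics. Jeng, Hu, Sun and Li (2024) allow any covariance, but their required signal intensity increases with the strength of dependence, and efficiency is measured against other cut-offs on the same ranking. Guarantees in regression, such as those of Fan and Lv (2008), Ji and Jin (2012) and Jeng and Chen (2019), place conditions on the design.

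A second obstacle is that the signals are unknown. An oracle who knows the effect distribution should rank by posterior inclusion probabilities; see Ahn, Lin and Mei (2022). With independent data, empirical Bayes and hierarchical methods imitate oracles of this kind (Datta, 1991; Jiang and Zhang, 2009). With dependent data, existing theory recovers the effect distribution under conditions on the design or the correlation matrix (Mukherjee, Sen and Sen, 2023; Fan, Guan, Shen and Wu, 2023; Han and Zhang, 2026). For a general design, or for signals below the detection boundary, that distribution cannot be recovered.

In this paper, we show that signal inclusion does not require it to be recovered. We assume Gaussian noise, no more observations than variables, and i.i.d.\ effects that are at most logarithmic and small on average, with at least polylogarithmically many signals. Apart from a normalization of its columns, the design is arbitrary. Theorem \ref{thm:L} shows that one can learn the oracle's likelihood function for a typical signal, with all other effects integrated out. Two consequences follow. The first is a ranking that matches every selection rule at the cost of a logarithmic factor in list length (Theorem \ref{thm:rank}). The second is a cut-off that controls SMR given a set of candidate distributions for the signal effects, and that loses nothing to the oracle when this set shrinks to the truth (Theorem \ref{thm:cut}). We know of no earlier optimality result for signal inclusion that holds for every design.

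Next, we determine how long the optimal list is under block dependence. For a Gaussian design, symmetric bounded effects, and blocks that rarely contain two signals, Theorem \ref{thm:block} gives the trade-off between false negative proportion and the exponent of the list length, except at phase transitions. The correlation within blocks is unrestricted. The answer shows that ranking by $p$-values can lose a power of $m$, and that linkage disequilibrium can shorten the optimal list.

Section \ref{sec:general} develops the procedures for arbitrary designs. Section \ref{sec:block} treats block dependence, and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Optimal Signal Inclusion Under Dependence}\label{sec:general}

\subsection{Signal missing rate and the oracle}

We observe
\begin{equation}\label{model}
Y=X\beta+\sigma W,\qquad W\sim N(0,I_n),\qquad \beta_1,\dots,\beta_m\ \text{i.i.d.}\sim\Pi,
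\end{equation}
where $\beta$ and $W$ are independent and $X$ is a known $n\times m$ matrix with columns $X_j$. Both $\Pi$ and $\sigma$ are unknown. Let $m\ge20$ and $\ell=\lceil\log m\rceil$. For a known integer $1\le M\le\ell$, assume
\begin{equation}\label{c1}
n\le m,\qquad \max_j\|X_j\|\le1,\qquad 1\le\sigma\le m,\qquad \Pi([-M,M])=1.
\end{equation}
This scaling expresses effects in $z$-score units. Nothing is assumed about the angles between the columns. In particular, summary statistics $N(\Sigma\beta,\Sigma)$ are covered for every known correlation matrix $\Sigma$, by taking $X=\Sigma^{1/2}$.

The signals are $I_1=\{j:\beta_j\in\cE\}$ for a set $\cE$ of effect sizes of interest. The usual choice is $\cE=\{b\ne0\}$. The choice $\cE=\{|b|\ge b_0\}$ allows a background in which every variable has a small effect. Write
\[
\pi=\Pi(\cE),\qquad s=m\pi,\qquad G=\Pi(\,\cdot\mid\cE),\qquad \nu=\int b^2\,\Pi(db).
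\]
For asymptotic statements, all quantities may vary with $m$, subject to
\begin{equation}\label{c2}
\nu\,\ell^{12}\to0,\qquad s/\ell^{6}\to\infty .
\end{equation}
The first condition does not require exact sparsity. If $\sigma$ is bounded, it holds when the total signal $m\nu$ is of order $n$ and $n\le m^{1-c}$ for some $c>0$.

A \emph{selection rule} is a set $A\subset\{1,\dots,m\}$ computed from the data, possibly with independent randomization. A competing rule may use $\Pi$, $\sigma$ and $\cE$. Following Jeng, Zhang and Tzeng (2019), define
\[
\FNP(A)=|I_1\setminus A|/|I_1|,\qquad \SMR^\epsilon(A)=P(\FNP(A)>\epsilon).
\]
Let $f$ be the density of $Y$ and $f_j$ that of $Y-\beta_jX_j$. The oracle's likelihood for the $j$th effect and its posterior inclusion probability are
\[
L_j(b)=\frac{f_j(Y-bX_j)}{f(Y)},\qquad p_j=P(j\in I_1\mid Y)=\pi\int L_j(b)\,G(db).
\]
Among lists of a given length, the one with the largest $p_j$ misses the fewest signals in expectation.

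\subsection{Learning the likelihood of each variable}

We use a working prior with two independent parts.
\begin{enumerate}
\item Let $K=20\ell^2$. Draw $K$ atoms uniformly from $[-M,M]$ and a weight vector uniformly from the simplex. Draw $m$ effects independently from the resulting distribution, and draw $\sigma$ uniformly from $[1,m]$.
\item For each $a$ in the grid $\mathcal A=\ell^{-1}\mathbb Z\cap[-M-1,M+1]$, draw an independent geometric variable $N_a\in\{0,1,\dots\}$ with mean $\ell$. Add $a$ to the effects at $N_a$ locations chosen uniformly with replacement.
\end{enumerate}
Let $\tilde f$ be the marginal density of $Y$ under this prior, and let $\tilde E$ denote expectation under it. Define
\begin{equation}\label{Lhat}
\hat L_j(b)=\frac{\tilde f(Y-bX_j)}{\tilde f(Y)}
=\tilde E\Big[\exp\Big\{\frac{bX_j^\top(Y-X\beta)}{\sigma^2}-\frac{b^2\|X_j\|^2}{2\sigma^2}\Big\}\,\Big|\,Y\Big].
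\end{equation}
A single posterior thus serves for all $j$ and $b$.

\begin{theorem}\label{thm:L}
Consider model (\ref{model}) under condition (\ref{c1}). For an absolute constant $C$, every design and every $\cE$ with $s>0$,
\begin{equation}\label{main}
\frac1m\sum_{j=1}^m\int E\big|\hat L_j(b)-L_j(b)\big|\,G(db)\le
\varepsilon_m:=C\Big\{\frac1\ell+\ell^3\big(\nu^{1/4}+s^{-1/2}\big)\Big\}^{1/2}.
\end{equation}
In particular, the left side tends to zero under (\ref{c2}).
\end{theorem}

Since $EL_j(b)=1$, this is a relative error. The theorem applies even when the signals are undetectable, and when $\Pi$ is not identifiable.

The proof combines three observations. First, the error $\Delta=\log(f/\tilde f)$ is polylogarithmic for every design. This step uses moment matching, as in Ghosal and van der Vaart (2001), and the prior mass bound for Bayes mixtures, as in Clarke and Barron (1990). Second, the error in the log-likelihood of a signal is essentially the change in $\Delta$ when that signal is removed. Its average is governed by the covariance between $\Delta$ and $|I_1|/s$, which is small because $|I_1|/s$ has variance at most $1/s$. Third, the second part of the prior forces $m^{-1}\sum_j\hat L_j(b)\le1+2/\ell$. This turns a bound on a mean logarithm into an $L^1$ bound.

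\subsection{A universal ranking}

Rank the variables in decreasing order of
\[
T_j=\max_{|b|\le M}\hat L_j(b),
\]
and let $\hat A(k)$ consist of the first $\min(\lfloor k\rfloor,m)$. The ranking does not use $\Pi$, $\sigma$ or $\cE$.

\begin{theorem}\label{thm:rank}
Consider model (\ref{model}) under condition (\ref{c1}). For every selection rule $A$ and every integer $\omega\ge1$, the list $\hat A=\hat A(\omega M|A|)$ satisfies
\[
E\,\big|(A\cap I_1)\setminus\hat A\big|\le(5/\omega+\varepsilon_m)\,s .
\]
If (\ref{c2}) holds and $\omega\to\infty$, then $\SMR^{\epsilon+\zeta}(\hat A)\le\SMR^\epsilon(A)+o(1)$ for all fixed $\epsilon,\zeta>0$.
\end{theorem}

The comparison is made design by design. The list $\hat A$ contains almost all the particular signals that $A$ finds. Whenever the oracle needs $m^{c+o(1)}$ variables, so does our ranking.

\subsection{Controlling SMR}

Let $\cG$ be a set of distributions on $[-M,M]$, which may depend on the data or on an independent study. Define
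\begin{equation}\label{FNPhat}
\widehat{\FNP}(A)=\sup_{G'\in\cG}\ \frac1m\sum_{j\notin A}\int\hat L_j(b)\,G'(db).
\end{equation}
Given $\epsilon\in(0,1)$, let $A^*$ be a smallest set with $\widehat{\FNP}(A^*)\le\epsilon$. No estimate of $s$ appears in this rule. We write $d_1$ for the Wasserstein-1 distance.

\begin{theorem}\label{thm:cut}
Consider model (\ref{model}) under conditions (\ref{c1}) and (\ref{c2}), and fix $\zeta>0$.
\begin{enumerate}
\item[(a)] If $\inf_{G'\in\cG}d_1(G',G)\to0$ in probability, then $\SMR^{\epsilon+\zeta}(A^*)\to0$.
\item[(b)] If also $\sup_{G'\in\cG}d_1(G',G)\to0$ in probability, then for every selection rule $A$,
\[
P\big(|A|<|A^*|\ \text{and}\ \FNP(A)\le\epsilon-\zeta\big)\to0 .
\]
\end{enumerate}
\end{theorem}

For $\cE=\{b_0\le|b|\le M\}$, one may let $\cG$ contain all distributions on $\cE$. Part (a) then controls SMR for the effects above $b_0$ with no preliminary estimation. If $\cG$ consists of a consistent estimate of $G$, part (b) shows that $A^*$ is optimal among all rules, with no logarithmic loss.

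Some information about $G$ is necessary for (b). Take $X=I$, $\pi=m^{-3/4}$, and all nonzero effects equal to $\sqrt{2r\log m}$. The shortest list has length $m^{1-r+o(1)}$ for $r<3/4$. The cases $r=0.1$ and $r=0.2$ both lie below the detection boundary (Donoho and Jin, 2004), so their data distributions merge in total variation. No rule can choose the right length in both.

\medskip
\noindent\underline{\bf Algorithm 1}
\begin{enumerate}
\item Rescale the data to satisfy (\ref{c1}), and form the posterior under the working prior.
\item Compute $\hat L_j(b)$ from (\ref{Lhat}).
\item If the list length is prescribed, select the variables with the largest $T_j$.
\item If $\epsilon$ and $\cG$ are prescribed, select $A^*$. When $\cG=\{G'\}$, this is a cut-off on the variables ranked by $\int\hat L_j\,dG'$.
\end{enumerate}

\section{The Shortest List Under Block Dependence}\label{sec:block}

We now return to the natural scale of a polygenic model. Let
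\begin{equation}\label{poly}
Y=X\beta+\sigma W,\qquad \text{rows of }X\text{ i.i.d. }N(0,\Sigma),\qquad n=\lceil2\alpha s\log m\rceil ,
\end{equation}
with $X$, $\beta$ and $W$ independent. The correlation matrix $\Sigma$ is block diagonal, with arbitrary blocks $\Sigma_B$ of size at most $m^\kappa$. Independently over $j$, $\beta_j=U_j/\sqrt s$ with probability $\pi=m^{-\eta}$, and $\beta_j=0$ otherwise. The $U_j$ are copies of a fixed bounded, symmetric, nonzero variable $U$. The heritability is $h^2=EU^2\in(0,1)$, and $\sigma^2=1-h^2$. The constants satisfy $\alpha>0$ and $0\le\kappa<\eta<1$. The signals are the nonzero effects.

The ranking of Section \ref{sec:general} is applied to $\ell^{1/4}Y$ and $X/(2\sqrt n)$ with $M=\ell$. Conditions (\ref{c1}) and (\ref{c2}) then hold with probability tending to one. The ranking uses neither $\Sigma$ nor the blocks.

Dependence enters the answer through one function for each variable. For $j$ in block $B$, let
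\[
\Lambda_j(\mu)=E\log\sum_{k\in B}e^{\mu(z_k-z_j)},\qquad z\sim N(\mu\Sigma_Be_j,\Sigma_B).
\]
This is the logarithm of the effective number of neighbours that can be confused with a signal of strength $\mu$ at $j$. It is even in $\mu$. By Jensen's inequality it lies between $0$ and $\log|B|$. Put
\[
c_j(r)=\min\Big\{r,\ \eta-\frac{\Lambda_j(\sqrt{2r\log m})}{\log m}\Big\}.
\]
Since $|\Lambda_j'(\mu)|\le C\sqrt{\log m}+4|\mu|$, the $c_j$ are equicontinuous on compact sets, uniformly in $m$. Let $j_0$ be uniform on $\{1,\dots,m\}$ and independent of $U$. We assume that, for each $t>0$,
\begin{equation}\label{lim}
c_{j_0}(tU^2)\ \text{converges in distribution to some } V(t).
\end{equation}
This always holds along a subsequence. Finally, define
\[
\Psi(\gamma)=\alpha^{-1}EV(\alpha\gamma)+(1-h^2)\gamma-\log\gamma,\qquad\gamma>0 .
\]

\begin{theorem}\label{thm:block}
Consider model (\ref{poly}) under condition (\ref{lim}). Suppose that $\Psi$ has a unique minimizer $\gamma^*$. Let $V^*=V(\alpha\gamma^*)$ and $x\in(0,1)$.
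\begin{enumerate}
\item[(a)] Every selection rule with $|A|\le m^{1-x}$ has $\FNP(A)\ge P(V^*<x)-o_P(1)$.
\item[(b)] The list $\hat A(m^{1-x})$ has $\FNP\le P(V^*\le x)+o_P(1)$.
\end{enumerate}
\end{theorem}

Thus the shortest list that controls $\SMR^\epsilon$ has length $m^{1-x_\epsilon+o(1)}$ whenever $V^*$ has a unique $\epsilon$-quantile $x_\epsilon$. The minimizer is unique for all but countably many $\alpha$. Indeed, $\min_t\{EV(t)+\sigma^2t-\alpha\log t\}$ is concave in $\alpha$, and each minimizer $t=\alpha\gamma$ gives a supergradient $-\log t$.

The factor $\gamma^*\in[1,1/\sigma^2]$ is the gain in effective sample size from removing what can be learned about the other blocks. The function $\Psi$ has the form of the potential in Reeves and Pfister (2019). For independent variables, Luneau, Macris and Barbier (2020) obtained it for discrete effects and $\eta<1/9$. Reeves, Xu and Zadik (2019) proved the associated all-or-nothing threshold for binary effects, $\eta>1/2$ and high heritability. Those papers study estimation error. Theorem \ref{thm:block} concerns list length under dependence, which is informative even when no signal can be located.

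Marginal $p$-values do not benefit from $\gamma^*$.

\begin{proposition}\label{prop:p}
Consider model (\ref{poly}) and let $0<x<1-\kappa$. The $\lfloor m^{1-x}\rfloor$ variables with the largest $|X_j^\top Y|/\|Y\|$ have $\FNP\ge P(\alpha U^2<x)-o_P(1)$.
\end{proposition}

As an example, take $|U|=h$ and blocks of size $m^{\kappa+o(1)}$ with common correlation $\rho\in(0,1)$. By the free energy of the random energy model (Derrida, 1981), the limit of $\Lambda_j(\sqrt{2r\log m})/\log m$ is $\{\kappa-(1-\rho)r\}_+$. Hence
\[
V(t)=\min\{th^2,\ \eta-\kappa+(1-\rho)th^2,\ \eta\}.
\]
Minimizing $\Psi$ along each linear piece gives Table \ref{tab}. The row with the smallest value of $\Psi$ applies, when there is only one such row, and the shortest list has length $m^{1-V^*+o(1)}$.

\begin{table}[h]
\centering
\caption{Three phases for equicorrelated blocks.}\label{tab}
\renewcommand{\arraystretch}{1.4}
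\begin{tabular}{llll}\hline
What is located & $\Psi-1$ & $\gamma^*$ & $V^*$\\\hline
Nothing & $0$ & $1$ & $\alpha h^2$\\
Blocks & $\frac{\eta-\kappa}{\alpha}+\log(1-\rho h^2)$ & $\frac1{1-\rho h^2}$ & $\eta-\kappa+\frac{\alpha(1-\rho)h^2}{1-\rho h^2}$\\
Signals & $\frac\eta\alpha+\log(1-h^2)$ & $\frac1{1-h^2}$ & $\eta$\\\hline
\end{tabular}
\end{table}

For $\eta=0.5$, $\kappa=0.2$, $\rho=0.9$, $h^2=0.8$ and $\alpha=0.25$, the second row applies, and the shortest list has exponent $0.629$. By Proposition \ref{prop:p}, every cut-off on the ranked $p$-values needs exponent at least $0.8$. With independent variables and the other parameters unchanged, the optimal exponent is also $0.8$. Here dependence helps, but ranking by $p$-values cannot exploit it.

\section{Conclusion and Further Discussion}\label{sec:disc}

Under (\ref{c1}) and (\ref{c2}), ignorance of the signals costs at most a logarithmic factor in ranking, whatever the dependence among the variables. Choosing where to stop requires information about the size of the effects of interest, but not about their number. Under block dependence, the best achievable length is governed by a scalar variational problem.

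The study is theoretical, and several restrictions remain. Both the oracle and our statistics are $m$-dimensional integrals, and we give no guarantee for any algorithm that approximates them. The powers of $\log m$ in Theorem \ref{thm:L} are too large to be informative at current study sizes. The proof uses additive Gaussian noise and effects drawn independently of the design, so it does not cover case-control likelihoods. We do not know whether the factor $M$ in Theorem \ref{thm:rank} is necessary, or what replaces Theorem \ref{thm:block} when $\kappa\ge\eta$.

\appendix
\section{Appendix}

In Sections \ref{a1}--\ref{a3}, $C$ denotes an absolute constant and $\phi$ the standard normal density.

\subsection{Two properties of the working density}\label{a1}

The density $\tilde f$ is a mixture of normal densities with variance at least one, and $\|X_j\|\le1$. Since mixtures of log-convex functions are log-convex,
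\begin{equation}\label{cvx}
b\mapsto\log\tilde f(y-bX_j)+b^2/2\quad\text{is convex.}
\end{equation}
For $b=\lambda a+(1-\lambda)a'$ with $\lambda\in[0,1]$, it follows that
\begin{equation}\label{interp}
\tilde f(y-bX_j)\le e^{(a-a')^2/8}\{\lambda\tilde f(y-aX_j)+(1-\lambda)\tilde f(y-a'X_j)\}.
\end{equation}

We also use a reduction to one dimension. If $x\sim N(b,1)$, then $xX_j$ plus an independent $N(0,\sigma^2I-X_jX_j^\top)$ vector has law $N(bX_j,\sigma^2I)$. Hence changing the law of one effect from $\Pi$ to $\Pi'$ changes the law of $Y$, in total variation or in $\chi^2$, by at most the corresponding distance between $\Pi*\phi$ and $\Pi'*\phi$.

\begin{lemma}\label{lem:work}
Let $u\in\mathbb R^n$ with $\|u\|\le M$, and put $g(y)=\tilde f(y+u)$.
\begin{enumerate}
\item[(a)] For all $y$ and $|b|\le M+1$, we have $m^{-1}\sum_jg(y-bX_j)\le(1+2/\ell)g(y)$.
\item[(b)] The function $\Delta=\log(f/g)$ satisfies $E\Delta(Y)^2\le C\ell^6$.
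\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (a) We may take $u=0$. For $a\in\mathcal A$, the function $m^{-1}\sum_j\tilde f(y-aX_j)$ is the working density with $N_a$ replaced by $N_a+1$. Since $P(N_a+1=t)\le(1+1/\ell)P(N_a=t)$ for every $t$, it is at most $(1+1/\ell)\tilde f(y)$. For other $b$, apply (\ref{interp}) to the two neighbouring grid points.

(b) Let $\tau=m^{-20}$. Gaussian quadrature gives a distribution $\Pi_K=\sum_{i\le K}w_i\delta_{a_i}$ on $[-M,M]$ with the same first $2K-1$ moments as $\Pi$. Expanding in Hermite polynomials,
\[
\|\Pi*\phi-\Pi_K*\phi\|_1^2\le\sum_{k\ge2K}\frac{4M^{2k}}{k!}\le4\sum_{k\ge2K}(e/40)^k\le\tau^2 .
\]
Under the working prior, consider the following event: the $i$th atom is within $\tau$ of $a_i$ for each $i$; the weight vector equals $(1-\tau)w+\tau w'$ for some $w'$ in the simplex; the noise level is within $\tau$ of $\sigma$; and all $N_a$ vanish. Its probability is at least
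\[
(\tau/2M)^K\,\tau^{K-1}\,(\tau/m)\,(\ell+1)^{-|\mathcal A|}\ge e^{-C\ell^3}.
\]
Let $f'$ be the working density of $Y$ given this event, so that $\tilde f\ge e^{-C\ell^3}f'$. Changing the effects one at a time, and then the noise level, gives $\TV(f,f')\le Cm\tau$. Now
\[
\Delta(Y)\le C\ell^3+\log\frac{f(Y)}{f'(Y)}+\log\frac{f'(Y)}{f'(Y+u)} .
\]
The first ratio exceeds $2$ with probability at most $2\TV(f,f')$. By joint convexity of $\chi^2$, the second ratio has mean at most $e^{\|u\|^2}\le e^{\ell^2}$ under $f'$. Markov's inequality and the total variation bound therefore give $P(\Delta>C\ell^3)\le Cm^{-19}$.

To control this exceptional event, bound $f$ above by the maximum of the noise density and $f'$ below by its smallest component. This gives
\[
\log\{f(Y)/f'(Y+u)\}\le n\log2+4\|W\|^2+9m^2M^2 ,
\]
whose $L^4$ norm is at most $Cm^3$. By Cauchy--Schwarz, the exceptional event contributes at most $C\ell^6$ to $E\Delta_+^2$. Finally, $Ee^{-\Delta}\le1$ implies $E\Delta_-^2\le2$. \hfill$\square$

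\subsection{Proof of Theorem \ref{thm:L}}\label{a2}

For later use, we prove (\ref{main}) with $\hat L_j$ computed from $Y+u$, for any fixed $\|u\|\le M$. Thus $\hat L_j(b)=g(Y-bX_j)/g(Y)$. Let $R=\{E\Delta(Y)^2\}^{1/2}\le C\ell^3$ and $\delta=\nu^{1/4}$. We may assume $\delta^2\le1/2$, since the left side of (\ref{main}) never exceeds $3$.

By Markov's inequality, $\Pi(|b|>\delta)\le\delta^2$. Jensen's inequality, applied to $\Pi$ conditioned on $[-\delta,\delta]$, gives
\[
\Pi*\phi(x)\ge(1-\delta^2)\,\phi(x)\,e^{\bar bx-\delta^2/2}\qquad\text{for some }|\bar b|\le\delta .
\]
The reduction to one dimension then yields
\begin{equation}\label{chi}
\chi^2(f_j\|f)\le\chi^2(\phi\|\Pi*\phi)\le e^{\delta^2}/(1-\delta^2)-1\le C\delta^2 .
\end{equation}

Weighting by $L_j(b)$ amounts to conditioning on $\beta_j=b$. In that case $Y'=Y-bX_j$ has density $f_j$, and
\[
\log\frac{L_j(b)}{\hat L_j(b)}=\log\frac{f_j(Y')}{f(Y')}+\Delta(Y')-\Delta(Y).
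\]
By (\ref{chi}), the first term has mean at most $C\delta^2$, and the second has mean at most $E\Delta+C\delta R$. For the third, $\mathrm{Var}|I_1|\le s$ gives
\[
\frac1m\sum_j\int E[\Delta(Y)\mid\beta_j=b]\,G(db)=\frac{E[\,|I_1|\,\Delta]}{s}\ge E\Delta-\frac R{\sqrt s}.
\]
The two terms $E\Delta$ cancel, and we obtain
\[
\frac1m\sum_j\int E\Big[L_j(b)\log\frac{L_j(b)}{\hat L_j(b)}\Big]G(db)\le C\ell^3(\delta+s^{-1/2}).
\]
Now use $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$, together with $EL_j(b)=1$ and Lemma \ref{lem:work}(a):
\[
\frac1m\sum_j\int E\Big(\sqrt{L_j(b)}-\sqrt{\hat L_j(b)}\Big)^2G(db)\le C\ell^3(\delta+s^{-1/2})+2/\ell .
\]
Cauchy--Schwarz gives (\ref{main}). \hfill$\square$

\subsection{Proofs of Theorems \ref{thm:rank} and \ref{thm:cut}}\label{a3}

Put $\hat p_j(Y)=\pi\int\hat L_j(b)\,G(db)$. Lemma \ref{lem:work}(a) and Section \ref{a2} give, for all $y$ and $\|u\|\le M$,
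\begin{equation}\label{pip}
\sum_j\hat p_j(y)\le2s,\qquad \sum_jE|p_j(Y)-\hat p_j(Y+u)|\le\varepsilon_ms .
\end{equation}

\noindent\emph{Proof of Theorem \ref{thm:rank}.} By (\ref{interp}), $T_j\le e^{1/8}\sum_{a=-M}^M\hat L_j(a)$, where the sum is over integers. These lie in $\mathcal A$, so
\[
\sum_jT_j\le e^{1/8}(2M+1)(1+1/\ell)\,m\le5Mm .
\]
If $A$ is nonempty, every $j\notin\hat A$ therefore has $T_j\le5m/(\omega|A|)$. Since $\hat p_j\le\pi T_j$, we get $\sum_{j\in A\setminus\hat A}\hat p_j\le5s/\omega$. The expected number of signals in $A\setminus\hat A$ is $E\sum_{j\in A\setminus\hat A}p_j$, so the first claim follows from (\ref{pip}). The second follows from Markov's inequality and $|I_1|/s\to1$ in probability. \hfill$\square$

\medskip
The cut-off requires a statement about the realized number of signals in a list.

\begin{lemma}\label{lem:conc}
Assume (\ref{c1}) and (\ref{c2}). For any selection rule $A$, let $N=|A\cap I_1|$ and $\hat N=\sum_{k\in A}\hat p_k$. Then $E(N-\hat N)^2=o(s^2)$.
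\end{lemma}

\noindent\emph{Proof.} Conditioning on any auxiliary randomization, we may assume that $A$ is a function of $Y$. Write
\[
E(N-\hat N)^2=E[N(N-\hat N)]-E[\hat N(N-\hat N)].
\]
Conditioning on $Y$ and using (\ref{pip}) bounds the last term by $2\varepsilon_ms^2$ in absolute value. The first term is at most
\[
\pi\sum_j\int\big\{1+E[\Xi_j(\beta_{-j},Y)\mid\beta_j=b]\big\}\,G(db),
\]
where
\[
\Xi_j(\beta_{-j},y)=1\{j\in A(y)\}\sum_{k\in A(y),\,k\ne j}\big(1\{\beta_k\in\cE\}-\hat p_k(y)\big).
\]
The law of $(\beta_{-j},Y)$ given $\beta_j=b$ is within total variation $E|\beta_j|\le\sqrt\nu$ of the unconditional law of $(\beta_{-j},Y+bX_j)$. Under both laws, $\Xi_j$ has $L^2$ norm at most $Cs$. Its two expectations thus differ by at most $C\nu^{1/4}s$. Under the second law, condition on $Y$ and apply (\ref{pip}) with $u=bX_j$. This shows $E\,\Xi_j(\beta_{-j},Y+bX_j)\le\varepsilon_ms$. Hence the first term is at most $s(1+C\nu^{1/4}s+\varepsilon_ms)=o(s^2)$. \hfill$\square$

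\medskip
\noindent\emph{Proof of Theorem \ref{thm:cut}.} Applied to the complement of $A$, Lemma \ref{lem:conc} gives, for every rule,
\begin{equation}\label{fnp}
\FNP(A)=\frac1m\sum_{j\notin A}\int\hat L_j\,dG+o_P(1).
\end{equation}
By (\ref{cvx}), the function $t\mapsto\hat L_j(b+t)e^{t^2/2}$ is convex and positive. Therefore $|\hat L_j'(b)|\le e^{1/2}\{\hat L_j(b+1)+\hat L_j(b-1)\}$, and Lemma \ref{lem:work}(a) yields $m^{-1}\sum_j|\hat L_j'(b)|\le6$ for $|b|\le M$. Integrating by parts,
\[
\frac1m\sum_j\Big|\int\hat L_j\,d(G'-G)\Big|\le6\,d_1(G',G).
\]
Under the assumption of (a), this and (\ref{fnp}) give $\FNP(A^*)\le\widehat{\FNP}(A^*)+o_P(1)\le\epsilon+o_P(1)$. Under the assumption of (b), they give $\widehat{\FNP}(A)\le\FNP(A)+o_P(1)$. Outside an event of vanishing probability, $\FNP(A)\le\epsilon-\zeta$ then implies $\widehat{\FNP}(A)\le\epsilon$, and hence $|A^*|\le|A|$. \hfill$\square$

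\subsection{Proof of Theorem \ref{thm:block}}

We add one block at a time and test it against the posterior residual of the other blocks, in the manner of Loh et al.\ (2015). The approximating posterior is the single-causal-variant posterior of Maller et al.\ (2012). Steps 4 and 5 are a discrete version of the adaptive interpolation of Barbier and Macris (2019). Constants may now depend on the fixed parameters. All estimates are uniform over blocks, collections of blocks, and noise variances $v$ in compact subsets of $(0,\infty)$.

\begin{lemma}\label{lem:lan}
Let $f$ be the density of $\theta+\sqrt v\,W$, where $\theta\in\mathbb R^n$ is any random vector independent of $W$, and let $\psi=-\nabla\log f$. If $Y\sim f$ and $\xi\sim N(0,\delta I_n)$ are independent, then
\[
E\Big|\frac{f(Y-\xi)}{f(Y)}-\exp\{\xi^\top\psi(Y)-\tfrac\delta2\|\psi(Y)\|^2\}\Big|\le4n^{3/4}\delta/v .
\]
\end{lemma}

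\noindent\emph{Proof.} By scaling, take $v=1$. Both terms are probability densities with respect to the law of $(Y,\xi)$, so we may assume $\sqrt n\,\delta\le1/2$. Put $Y_0=\theta+W$ and $k(t)=E\,\xi^\top\psi(Y_0+t\xi)$. The Kullback--Leibler divergence of the first density from the second equals
\[
\int_0^1k(t)\,dt-k(1)+\tfrac\delta2E\|\psi(Y_0+\xi)\|^2 .
\]
With $W_t=W+t\xi$, Gaussian conditioning gives
\[
k(t)=\frac{t\delta}{1+t^2\delta}\,E[W_t^\top\psi(\theta+W_t)].
\]
The $\chi^2$ divergence of $W_t$ from $W$ is $(1-t^4\delta^2)^{-n/2}-1\le n\delta^2$. Since $\psi(Y_0)=E[W\mid Y_0]$, the variables $W^\top\psi(Y_0)$ and $\|\psi(Y_0)\|^2$ have the same mean $\mathcal J\le n$, and both have $L^2$ norm at most $2n$. By Cauchy--Schwarz,
\[
|k(t)-t\delta\mathcal J|\le3t\,n^{3/2}\delta^2,\qquad \big|E\|\psi(Y_0+\xi)\|^2-\mathcal J\big|\le2n^{3/2}\delta .
\]
The terms in $\mathcal J$ cancel, so the divergence is at most $5.5\,n^{3/2}\delta^2$. Pinsker's inequality completes the proof. \hfill$\square$

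\paragraph{Step 1. Adding one block.}
Let $\cC$ be a collection of blocks and $B\notin\cC$. Put $\lambda_B=\pi|B|\le m^{\kappa-\eta}$ and $\delta(b)=b^\top\Sigma_Bb$. Let $f$ be the conditional density of $Y_0=X_\cC\beta_\cC+\sqrt v\,W$ given $X_\cC$, and let $\psi=-\nabla\log f$. Let $P$ be the joint law of $\beta_B$ and the data $(X_\cC,X_B,Y)$, where $Y=Y_0+X_B\beta_B$. Let $P_0$ be the law of the data when $\beta_B=0$.

Define a second joint law $Q$. Under $Q$, the vector $\beta_B$ follows its prior conditioned on having at most one nonzero entry. Given $\beta_B=b$, the data have density
\[
\exp\{b^\top X_B^\top\psi(Y)-\tfrac12\delta(b)\|\psi(Y)\|^2\}
\]
with respect to $P_0$. Lemma \ref{lem:lan} with $\xi=X_Bb$ gives, for some $c>0$,
\begin{equation}\label{tv}
d_B:=\TV(P,Q)\le\lambda_B^2+C\lambda_Bn^{3/4}/s\le C\lambda_Bm^{-c}.
\end{equation}
Under $Q$, the pair $(X_\cC,Y)$ has its $P_0$-law and is independent of $\beta_B$. Given this pair, $z=X_B^\top\psi/\|\psi\|$ is sufficient for $\beta_B$ and follows
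\begin{equation}\label{sum}
z\sim N(\sqrt{n\gamma}\,\Sigma_B\beta_B,\Sigma_B)
\end{equation}
with $\gamma=\hat\gamma:=\|\psi(Y)\|^2/n$.

\paragraph{Step 2. The one-block experiment.}
Consider (\ref{sum}) with $\gamma$ in a bounded set. Write $\beta_B=Ue_J/\sqrt s$, where $J\in B\cup\{0\}$ is independent of $U$ and $e_0=0$. With $\mu=\sqrt{n\gamma/s}\,U$, for $j\in B$,
\[
\frac1{Q(J=j\mid z,U)}=\frac{1-\pi}{\pi}\,e^{\mu^2/2-\mu z_j}+\sum_{k\in B}e^{\mu(z_k-z_j)} .
\]
Given $J=j$ and $U$, the logarithms of these two terms are within $O(1+|\mu|)$ in $L^1$ of $\eta\log m-\mu^2/2$ and $\Lambda_j(\mu)$, respectively. For the second term this is the Gaussian Poincar\'e inequality. Consequently,
\begin{equation}\label{one}
\log Q(J\mid z,U)=\{c_J(\alpha\gamma U^2)-\eta\}\log m+O(\sqrt{\log m})
\end{equation}
in $L^1$ given $J\ne0$.

Knowledge of $U$ is immaterial in (\ref{one}). Let $D=\log\{Q(J\mid z,U)/Q(J\mid z)\}$. Given $(z,J)$, it has nonnegative mean and $Ee^{-D}\le1$. Moreover,
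\[
ED+I(U;z)=I(U;z\mid J)\le Q(J\ne0)\cdot\tfrac12\log(1+E\mu^2).
\]
Thus $E[\,|D|\mid J\ne0]=O(\log\log m)$, and (\ref{one}) also holds for $q_J$, where $q_j=Q(J=j\mid z)$.

Let $F_B(\gamma)=(2/n)I(\beta_B;z)$. By the I-MMSE identity (Guo, Shamai and Verd\'u, 2005), $F_B$ is concave and $0\le F_B'\le h^2|B|/m$. In the decomposition $I(\beta_B;z)=I(U;z)+I(J;z\mid U)$, the first term is $O(\lambda_B\log\log m)$. The outcome $J=0$ contributes between $0$ and $-\log Q(J=0)=O(\lambda_B)$ to the second. Also $Q(J=j)=\pi(1+o(1))$. Hence (\ref{one}) and (\ref{lim}) give
\begin{equation}\label{F}
\sum_BF_B(\gamma)\to\alpha^{-1}EV(\alpha\gamma)
\end{equation}
uniformly on compact sets.

\paragraph{Step 3. Entropy increments.}
Let $H_\cC(v)=-(2/n)E\log f(Y_0)$, shifted by a constant so that $H_\emptyset(v)=1+\log v$. By de Bruijn's identity and monotonicity of Fisher information under convolution (Stam, 1959), $H_\cC$ is concave and $H_\cC'(v)=E_{P_0}\hat\gamma\le1/v$.

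Let $i_P$ and $i_Q$ be the information densities between $\beta_B$ and the data under $P$ and $Q$. Their means $I_P$ and $I_Q$ satisfy
\[
(2/n)I_P=H_{\cC\cup\{B\}}(v)-H_\cC(v),\qquad (2/n)I_Q=E_{P_0}F_B(\hat\gamma).
\]
We use $\log f(y+x)\ge\log f(y)-x^\top\psi(y)-\|x\|^2/(2v)$, Jensen's inequality and the symmetry of the prior to get
\begin{align*}
i_P&\le\psi(Y_0)^\top X_B\beta_B+\frac1{2v}\int\|X_B(\beta_B-b)\|^2\,P(\beta_B\in db),\\
i_Q&\le\psi(Y)^\top X_B\beta_B-\tfrac12\|\psi(Y)\|^2\{\delta(\beta_B)-E_Q\delta(\beta_B)\}.
\end{align*}
Under both priors, $E\delta(\beta_B)\le\lambda_B/s$ and $E\delta(\beta_B)^2\le C\lambda_B/s^2$. Also $E_{P_0}\|\psi\|^4\le Cn^2$. So both right sides have mean $O(\lambda_B\ell)$ and second moment $O(\lambda_B\ell^2)$. Any information density satisfies $Ei_-^2\le2E(e^{-i}-1+i)\le2Ei$. Therefore
\begin{equation}\label{i2}
E_Pi_P^2+E_Qi_Q^2\le C\lambda_B\ell^2 .
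\end{equation}

Let $P\wedge Q$ be the minimum of the two measures. Integrating $i_P$ or $i_Q$ against it changes $I_P$ or $I_Q$ by at most $(Cd_B\lambda_B\ell^2)^{1/2}$, by Cauchy--Schwarz. The difference $i_P-i_Q$ consists of the log-likelihood ratios of the joint laws and of their two marginals. Since $|\log(x/y)|\min(x,y)\le|x-y|$, each has integral at most $2d_B$ in absolute value against $P\wedge Q$. By (\ref{tv}), $|I_P-I_Q|=o(\lambda_B)$. Thus
\begin{equation}\label{inc}
H_{\cC\cup\{B\}}(v)=H_\cC(v)+E_{P_0}F_B(\hat\gamma)+o(|B|/m).
\end{equation}

\paragraph{Step 4. Concentration of $\hat\gamma$.}
With $\tau=n^{-1/4}$, we claim that
\begin{equation}\label{conc}
E_{P_0}|\hat\gamma-H_\cC'(v)|\le C\{H_\cC'(v-\tau)-H_\cC'(v)\}+o(1).
\end{equation}
View $\log f(Y_0)$ as a function of $W$ and the independent pairs $(X_B,\beta_B)$, $B\in\cC$. Deleting one block changes it by that block's information density. The Efron--Stein inequality, the Gaussian Poincar\'e inequality in $W$, and (\ref{i2}) give
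\[
\mathrm{Var}\log f(Y_0)\le n+Cs\ell^2\le Cn\ell .
\]
Let $\theta=X_\cC\beta_\cC$ and $u=v^{-1/2}$, and define
\[
\varphi(u)=\frac1n\log\int\exp\{-\tfrac12\|W+u(\theta-\theta')\|^2\}\,P(d\theta'\mid X_\cC).
\]
It differs from $n^{-1}\log f(Y_0)$ by a deterministic term. Differentiation gives
\[
E[\varphi'(u)\mid X_\cC,Y_0]=u^{-3}\hat\gamma-u^{-1}E[\,\|W\|^2/n\mid X_\cC,Y_0],\qquad E\varphi'(u)=u^{-3}H_\cC'(v)-u^{-1}.
\]
The left side of (\ref{conc}) is therefore at most $CE(\varphi'-E\varphi')_++Cn^{-1/2}$.

Next, $\varphi''(u)\ge-\varrho(u)$, where $\varrho(u)$ is the posterior mean of $\|\theta-\theta'\|^2/n$ over $\theta'$, and $E\varrho(u)\le2$. With $u_1=(v-\tau)^{-1/2}$,
\[
\varphi'(u)\le\frac{\varphi(u_1)-\varphi(u)}{u_1-u}+\int_u^{u_1}\varrho .
\]
The difference quotient has standard deviation $O(\sqrt{\ell/n}/\tau)=o(1)$. Its mean exceeds $E\varphi'(u)$ by at most $C\{H_\cC'(v-\tau)-H_\cC'(v)+\tau\}$. This proves (\ref{conc}).

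\paragraph{Step 5. The limit of $\hat\gamma$.}
Omit any one block and enumerate the others as $B_1,\dots,B_N$. Let $H_t$ correspond to the first $t$ of them, and write $F_t=F_{B_t}$, $F=\sum_tF_t$, $g_t=|B_t|/m$ and $\gamma_t(v)=H_{t-1}'(v)$. Note that $g_t\le\tau$ for large $m$. By (\ref{inc}), (\ref{conc}) and concavity, for every $a\in[0,g_t]$,
\begin{equation}\label{rec}
H_t(v)=H_{t-1}(v+a)+F_t(\gamma_t(v))-a\gamma_t(v)+O(g_te_t(v)),
\end{equation}
where $e_t(v)=H_{t-1}'(v-\tau)-H_{t-1}'(v+\tau)+o(1)$. The integral of $e_t$ over any compact interval of $(0,\infty)$ is $o(1)$, uniformly in $t$.

We iterate (\ref{rec}) along $v_N=v$, $v_{t-1}=v_t+a_t$, in two ways. First fix $\gamma>0$ and take $a_t=F_t'(\gamma)$. Concavity gives $F_t(\gamma_t)-a_t\gamma_t\le F_t(\gamma)-a_t\gamma$. Since $H_0(w)\le w\gamma-\log\gamma$,
\[
H_N(v)\le F(\gamma)+v\gamma-\log\gamma+C\sum_tg_te_t(v_t).
\]
Second, take $a_t=F_t'(\gamma_t(v_t))$. Now $F_t(\gamma_t)-a_t\gamma_t\ge F_t(\gamma)-a_t\gamma$ for every $\gamma$. Choosing $\gamma=1/v_0$, for which $H_0(v_0)=v_0\gamma-\log\gamma$, gives
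\[
H_N(v)\ge F(\gamma)+v\gamma-\log\gamma-C\sum_tg_te_t(v_t).
\]
In both cases $a_t$ is a nondecreasing function of $v_t$. Hence the map $v\mapsto v_t\in[v,v+1]$ is increasing and does not contract distances. The error terms therefore integrate to $o(1)$ over $v$. Since $H_N$ is uniformly Lipschitz on compact intervals, (\ref{F}) yields
\[
H_N(v)\to\min_{\gamma>0}\{\alpha^{-1}EV(\alpha\gamma)+v\gamma-\log\gamma\}.
\]
The minimizer at $v=\sigma^2$ is unique, so the limit has derivative $\gamma^*$ there. By concavity, $H_N'(v_m)\to\gamma^*$ whenever $v_m\to\sigma^2$. Then (\ref{conc}) gives $E_{P_0}|\hat\gamma-\gamma^*|\to0$ at $v=\sigma^2$, uniformly in the omitted block.

\paragraph{Step 6. List lengths.}
For each block $B$, take $v=\sigma^2$ and let $\cC$ consist of all other blocks. Then $P$ is the true law. Let $q_j$, $j\in B$, be the $Q$-posterior probability that $J=j$. These are functions of the data, and $\sum_{j\in B}q_j\le1$. Fix $\zeta>0$, and call a signal $j$ typical if
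\[
\big|\log q_j/\log m+\eta-c_j(\alpha\gamma^*U_j^2)\big|\le\zeta .
\]
By Steps 2 and 5 and equicontinuity, $B$ contains an atypical signal with $Q$-probability $o(\lambda_B)$. The expected number of signals in $B$ that share it with another is at most $\lambda_B^2$. By (\ref{tv}), the total number of atypical signals is $o_P(s)$.

For (a), put $t=m^{x-\zeta-\eta}$. We have
\[
Q(J\in A,\ q_J\le t)=E_Q\sum_{j\in A\cap B}q_j1\{q_j\le t\}.
\]
The sum lies in $[0,1]$, so both sides transfer to $P$ at cost $d_B$. Summing over blocks, the expected number of selected signals with $q_j\le t$ is at most $tm^{1-x}+o(s)=o(s)$. Every typical signal with $c_j(\alpha\gamma^*U_j^2)<x-2\zeta$ has $q_j\le t$. The law of large numbers and (\ref{lim}) give $\FNP(A)\ge P(V^*<x-2\zeta)-o_P(1)$. Let $\zeta\downarrow0$.

For (b), let $A=\{j:q_j\ge m^{x+\zeta-\eta}\}$. It contains every typical signal with $c_j(\alpha\gamma^*U_j^2)>x+2\zeta$, so $\FNP(A)\le P(V^*\le x+2\zeta)+o_P(1)$. Also $E\sum_jq_j\le s+\sum_Bd_B\le2s$, so $E|A|\le2m^{1-x-\zeta}$. Apply Theorem \ref{thm:rank} conditionally on $X$, with $\omega=M=\ell$. Since $\ell^2|A|\le m^{1-x}$ with probability tending to one, $\hat A(m^{1-x})$ contains all but $o_P(s)$ of the signals in $A$. Let $\zeta\downarrow0$. \hfill$\square$

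\subsection{Proof of Proposition \ref{prop:p}}

Put $z_j=X_j^\top Y/\|Y\|$, fix $0<x''<x'<x$, and let $t=\sqrt{2x'\log m}$. Given $(\beta,Y)$, the blocks without signals have independent $N(0,\Sigma_B)$ score vectors, and they contain $(1-o_P(1))m$ variables. The number of their scores exceeding $t$ has mean $m^{1-x'+o(1)}$ and variance at most $m^\kappa$ times its mean. As $\kappa<1-x'$, this number exceeds $m^{1-x}$ with probability tending to one. On that event every selected variable has $|z_j|>t$.

All but $o_P(s)$ signals are alone in their blocks. For such a signal, given $(\beta,Y)$, the score $z_j$ is normal with variance at most one and mean $\beta_j\|Y\|/(\sigma^2+\beta^\top\Sigma\beta)$. Since $\beta^\top\Sigma\beta\to h^2$ in probability, this mean is $\sqrt n\,\beta_j(1+o_P(1))$. Hence all but $o_P(s)$ of the signals with $\alpha U_j^2\le x''$ have $|z_j|<t$. Let $x''\uparrow x$. \hfill$\square$

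\end{document}
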